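\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\Z}{\mathcal Z}
\newcommand{\E}{\mathcal E}
\newcommand{\Sp}{\mathcal S}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\CCV}{\mathrm{CCV}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Pmin}{\underline{\Psi}}

\title{Low-Rank Prediction Errors Are Nearly Free in\\ Online Convex Optimization with Adversarial Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

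\begin{abstract}
We consider online convex optimization with adversarial constraints and gradient predictions. The best known guarantee, due to Lekeufack and Jordan, is $O(\sqrt{\E_T(f)})$ regret and $O(\sqrt{\E_T(g^+)}\log T)$ cumulative violation, where $\E_T$ denotes the total squared prediction error. We show that, in Euclidean geometry, the violation depends only on a truncated spectrum of the errors. Let $\lambda_i$ be the eigenvalues of the second-moment matrix of the constraint prediction errors, so that $\E_T(g^+)=\sum_i\lambda_i$, and let $\Sp_T=\sum_i\min\{\lambda_i,\log T\}$. A deterministic algorithm with no prior knowledge of the errors has regret $O(\sqrt{\E_T(f)}+1)$ and violation $O(\sqrt{\Sp_T\log T}+\log T)$. Errors in an unknown $k$-dimensional subspace therefore cost $O(\sqrt k\log T)$, even when $\E_T(g^+)$, the dimension and the rank of the constraint gradients are all of order $T$. A lower bound, valid for each spectrum in a wide range, matches this rate up to a constant. For exp-concave losses, the regret also becomes a function of the error spectrum.
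\end{abstract}

\section{Introduction}

In Constrained Online Convex Optimization (COCO), a learner picks a point $x_t$ and is then shown a convex loss $f_t$ and a convex constraint $g_t$. It wants small regret against the points that satisfy all the constraints, and a small cumulative constraint violation $\CCV_T=\sum_t\max\{g_t(x_t),0\}$. \citet{lj} showed how to use predictions of the gradients in this problem. Their main theorem gives regret $O(\sqrt{\E_T(f)})$ and violation $O(\sqrt{\E_T(g^+)}\log T)$, provided that a parameter is tuned to the total squared error $\E_T(g^+)$.

This bound charges for an error every time it recurs. Suppose that a predictor omits one feature whose coefficient changes adversarially. It is then wrong by a constant in every round, and the guarantee is no better than without predictions. Yet all its errors lie on one line.

Our main result is that \emph{each direction of prediction error has to be paid for only up to a logarithmic cap, and that the resulting rate is optimal}. In detail:
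\begin{enumerate}
\item We keep the optimistic regret and reduce the violation to $O(\sqrt{\Sp_T\log T}+\log T)$, where $\Sp_T\le\E_T(g^+)$ is the truncated trace of the error matrix (Theorem~\ref{thm:main}). The algorithm needs neither quantity in advance. The bound can drop from $\sqrt T\log T$ to $\log T$ (Remark~\ref{rem:example}).
\item We prove a matching lower bound for every spectrum with at most $T^{3/4}$ nonzero eigenvalues and truncated trace at least $\log T$ (Theorem~\ref{thm:lower}).
\item For exp-concave losses, we obtain the same violation with regret bounded by the log-determinant of the loss prediction errors (Theorem~\ref{thm:exp}). With errors of bounded rank, both criteria are $O(\log T)$ in every dimension.
\end{enumerate}
These gains come with two restrictions. The meta-algorithm of \citet{lj} works in general norms and needs only projections. Our algorithm is Euclidean, stores the past constraint gradients, and solves convex programs in each round.

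Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:alg} contains the algorithm and the main theorem, Section~\ref{sec:lower} the lower bound, and Section~\ref{sec:exp} the exp-concave case. The longer proofs are in the appendices.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}
\hline
\textbf{Reference}&\textbf{Regret}&\textbf{Violation}\\\hline
\citet{sv24}&$O(\sqrt T)$&$O(\sqrt T\log T)$\\
\citet{sv25}, $b\in[0,1]$&$\tilde O(\sqrt{dT}+T^b)$&$\tilde O(dT^{1-b})$\\
\citet{sc}&$O(\sqrt{dT\log 2d})$&$O(\sqrt{dT\log 2d})$\\
\citet{bmv}, $d=2$&$O(\sqrt T)$&$O(T^{1/3})$\\
\citet{lj}&$O(\sqrt{\E_T(f)})$&$O(\sqrt{\E_T(g^+)}\log T)$\\\hline
Theorem~\ref{thm:main}&$O(\sqrt{\E_T(f)})$&$O(\sqrt{\Sp_T\log T})$\\
Theorem~\ref{thm:lower} (lower bound)&at most $T^{3/4}$&$\Omega(\sqrt{\Sp_T\log T})$\\
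Theorem~\ref{thm:exp} (exp-concave)&$O(\log\det(I+\Sigma^f_T))$&$O(\sqrt{\Sp_T\log T})$\\\hline
\end{tabular}
\caption{Guarantees for adversarial constraints in dimension $d$. The prediction-dependent upper bounds omit an additive $O(1)$ in the regret and $O(\log T)$ in the violation. For gradients of norm at most one, $\Sp_T\le\min\{\E_T(g^+),\,d\log T\}$.}
\label{tab}
\end{table}

\section{Related Work}\label{sec:related}

\paragraph{Optimistic OCO}
\citet{chiang} and \citet{rs} bound the regret by the error of gradient predictions. We use their two-step update and its negative stability terms. For exp-concave losses, the bound of \citet{chiang} is $d$ times the logarithm of the gradient variation. Our treatment of large loss errors follows \citet{op}.

\paragraph{Constrained OCO}
\citet{sv24} obtained $O(\sqrt T)$ regret and $O(\sqrt T\log T)$ violation. Their potential grows exponentially with the violation and is bounded because the regret cannot be very negative. Our analysis has the same outline. \citet{ss} and \citet{sc} removed the logarithm at the price of factors depending on $d$. Smaller violation is known in the plane \citep{bmv} or with larger regret \citep{sv25}; see Table~\ref{tab}.

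\paragraph{Optimistic COCO}
The closest work is \citet{lj}, whose prediction model we adopt. \citet{a1,a2} extend it to memory, delay and dynamic comparators. For a static comparator without memory, \citet{a2} recover the rates of \citet{lj}. These bounds depend on the total size of the errors.

\paragraph{Cutting planes and sketching}
Without losses, $O(\sqrt d)$ violation follows from nested body chasing \citep{clw}, and the same rate is known for online inverse optimization \citep{sakaue,gupta}. \citet{cai} give a rank-adaptive method for the latter problem. These results do not control the regret on a second sequence of losses. Our potential is a ratio in the spirit of \citet{karmarkar} and is related to the volumetric barrier of \citet{vaidya}. Volumetric regularization as a Gaussian relaxation of exponential weights appears in \citet{jog}. We track the errors with Frequent Directions \citep{liberty,glpw}, and Lemma~\ref{lem:sketch} follows their analysis and that of \citet{luo}. What is new here is a volume measured only along the sketched \emph{errors}, combined with a filter on the predictions. Together they remove any dependence on the rank of the gradients themselves.

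\section{Preliminaries}\label{sec:prelim}

\subsection{Problem setup and notation}
Vector norms are Euclidean, $\|a\|_P^2=a^\top Pa$, and $T\ge3$. We write $B^R(z';z)=R(z')-R(z)-\ip{\nabla R(z)}{z'-z}$ for a Bregman divergence.

Before round $t$, the learner holds two vector fields $\nabla\hat f_t$ and $\nabla\hat g_t$ on the action set $\X_0\subset\RR^d$. They predict the gradients of $f_t$ and of $g_t^+=\max\{g_t,0\}$. The learner plays $x_t\in\X_0$, the adversary chooses $f_t$ and $g_t$, and the learner observes
\[
\ell_t\in\partial f_t(x_t),\qquad v_t=g_t^+(x_t),\qquad a_t\in\partial g_t^+(x_t).
\]
Let $\X=\{u\in\X_0:g_t(u)\le0\text{ for all }t\le T\}$. The two criteria are
\[
\Reg_t(u)=\sum_{s\le t}\big(f_s(x_s)-f_s(u)\big)\quad(u\in\X),\qquad \CCV_T=\sum_{t\le T}v_t .
\]
The prediction errors are $e_t^f=\ell_t-\nabla\hat f_t(x_t)$ and $e_t=a_t-\nabla\hat g_t(x_t)$. Put
\[
\Sigma_t^f=\sum_{s\le t}e_s^f(e_s^f)^\top,\quad \Sigma_t=\sum_{s\le t}e_se_s^\top,\quad \E_t(f)=\tr\Sigma^f_t,\quad \E_t(g^+)=\tr\Sigma_t .
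\]
The last two quantities are the error measures of \citet{lj}.

\subsection{Assumptions}
\begin{assumption}[Convexity]\label{as:1}
$\X_0$ is compact and convex with diameter at most $D$. All $f_t$ and $g_t$ are convex.
\end{assumption}
\begin{assumption}[Bounded gradients]\label{as:2}
The norms of $\ell_t$ and $\nabla\hat f_t$ are at most $G_f$. Those of $a_t$ and $\nabla\hat g_t$ are at most $G_g$.
\end{assumption}
\begin{assumption}[Feasibility]\label{as:3}
$\X\neq\emptyset$.
\end{assumption}
\begin{assumption}[Regular predictions]\label{as:4}
$\nabla\hat f_t$ is $\hat L^f$-Lipschitz and $\nabla\hat g_t$ is $\hat L^g$-Lipschitz.
\end{assumption}
Assumption~\ref{as:2} takes the place of the bound on function values in \citet{lj}. Predicting a single vector corresponds to $\hat L^f=\hat L^g=0$. The learner knows $T$ and the constants above.

Our measure of prediction quality is the \emph{spectral error}
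\begin{equation}\label{eq:S}
\Sp_T=\sum_{i=1}^d\min\{\lambda_i(\Sigma_T),\,G_g^2\log T\}
=\min_V\Big\{G_g^2\log T\cdot\dim V+\sum_{t=1}^T\operatorname{dist}(e_t,V)^2\Big\},
\end{equation}
where $V$ ranges over linear subspaces. The two forms agree because the best subspace of each dimension is spanned by top eigenvectors of $\Sigma_T$.

\paragraph{Normalization}
In the algorithm and the proofs, we translate so that $0\in\X_0$, replace $G_f$ by $\max\{G_f,D\hat L^f\}$, and rescale so that $D=G_f=G_g=1$. Then $\|x\|\le1$ on $\X_0$, $\hat L^f\le1$, and all errors have norm at most $2$. For $u\in\X$, convexity gives
\begin{equation}\label{eq:cut}
v_t+\ip{a_t}{u-x_t}\le0,\qquad\text{and hence }0\le v_t\le1 .
\end{equation}

\section{A Volumetric Algorithm for Optimistic COCO}\label{sec:alg}

\begin{algorithm}[t]
\caption{Volumetric optimistic COCO}\label{alg}
\begin{algorithmic}[1]
\State $n=1+\lceil(\hat L^g)^2\rceil$, $M=0$, $\Delta=0$, $\kappa_1=4\hat L^f+1/T$, $\Psi(z)=T^{-2}+\frac{\kappa_1}2\|z\|^2$.
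\For{$t=1,\dots,T$}
\State\label{l:double}While $\Pmin>\kappa$, set $\Psi\gets\Psi+\frac\kappa2(\|z\|^2-1)$. \Comment{each pass doubles $\kappa$}
\State Compute $U$, $\tilde z=(\tilde x,\tilde S)$, $\mu$ and $H$ from \eqref{eq:U}. Set $w=\mu/(128\sqrt n)$.
\State Set $\hat\ell=\nabla\hat f_t(\tilde x)$ and $m=\nabla\hat g_t(\tilde x)$. Compute $h$ from \eqref{eq:h}.
\State\label{l:play}Let $z_t=(x_t,S_t)$ minimize $\Psi(z)-U\vol(z)+\ip{\hat\ell+wh}{x}$ over $\Z$. Play $x_t$.
\State\label{l:update}$\Psi\gets\Psi'+T^{-2}+\frac12\big(\sqrt{\E_t(f)}-\sqrt{\E_{t-1}(f)}\big)\|z\|^2$, with $\Psi'$ from \eqref{eq:update}.
\State Let $\sigma_t$ be the $(n+1)$-th largest eigenvalue of $M+e_te_t^\top$ (zero if $d\le n$).
\State\label{l:sketch}$M\gets(M+e_te_t^\top-\sigma_tI)_+$ and $\Delta\gets\Delta+\sigma_t$. \Comment{positive part of a matrix}
\State\label{l:stage}If $\Delta>\log T$, start a new \emph{stage}: $n\gets2n$, $M\gets0$, $\Delta\gets0$.
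\EndFor
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} maintains an integer $n$, a sketch $M\succeq0$ of the past errors with rank at most $n$, and a convex function $\Psi$. The argument of $\Psi$ is a pair $z=(x,S)$, where $x\in\X_0$ and $S\in\RR^{(d+n)\times n}$ describes an ellipsoid around $x$. We set $\|z\|^2=\|x\|^2+\|S\|_F^2$. In a product $S^\top a$, the vector $a\in\RR^d$ is padded with $n$ zeros.

\paragraph{The slack function}
The function $\Psi$ always has the form
\begin{equation}\label{eq:form}
\Psi(z)=b+\ip px+\frac\kappa2\|z\|^2+\frac12\sum_i\big(\ip{q_i}x^2+\|S^\top q_i\|^2\big)+\sum_jc_je^{\ip{\alpha_j}x+\|S^\top\alpha_j\|^2/2},
\end{equation}
with $\kappa>0$, $c_j>0$ and $\|\alpha_j\|\le\sqrt n$. The vectors $q_i$ occur only in Section~\ref{sec:exp}. The symbol $\kappa$ always denotes the current coefficient in \eqref{eq:form}, and all coefficients are kept when $n$ doubles. With $\Pmin=\min_{x\in\X_0}\Psi(x,0)$, we have
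\begin{equation}\label{eq:coercive}
\Psi(x,S)\ge\Pmin+\tfrac\kappa2\|S\|_F^2 .
\end{equation}

\paragraph{The potential}
Write $M=W^\top W$ with $W\in\RR^{n\times d}$, let $A=[\,W\ \ I_n\,]$, and define
\[
\vol(z)=|\det(AS)|^{1/(2n)},\qquad \Z=\{z:x\in\X_0,\ AS\text{ is symmetric positive definite}\}.
\]
The set $\Z$ is convex. By Minkowski's determinant inequality, $\vol^2$ is concave on $\Z$, and hence so is $\vol$. When $\Pmin>0$, let
\begin{equation}\label{eq:U}
U=\min_{z\in\Z}\frac{\Psi(z)}{\vol(z)},\qquad \tilde z=\arg\min_{z\in\Z}\frac{\Psi(z)}{\vol(z)},\qquad\mu=\Psi(\tilde z),\qquad H=\nabla_x^2\Psi(\tilde z).
\end{equation}
The minimum is positive and attained, by \eqref{eq:coercive} and because $\vol$ is homogeneous of degree $1/2$ in $S$. The minimizer is unique because $\Psi-U\vol$ is strongly convex.

The minimum in line~\ref{l:play} is also attained in $\Z$. It is attained on the closure, and it cannot occur at a singular $AS$: a step of size $\epsilon$ towards $\tilde z$ would raise $\vol$ by at least $\sqrt\epsilon\vol(\tilde z)$ and change the other terms by $O(\epsilon)$. All these problems are convex programs, \eqref{eq:U} after a perspective transformation. We assume that they are solved exactly.

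\paragraph{The filter and the update}
The learner damps the prediction $m$ in the directions where predictions have been wrong:
\begin{equation}\label{eq:h}
h=\arg\min_{\|h'\|\le1}\big\|h'-H(H+\kappa M)^{-1}m\big\|_{H^{-1}} .
\end{equation}
After the round, with $\rho=\ip{a_t}{x-x_t}$ and $\chi_t=\min\{\|e_t^f\|,\,2\|e_t^f\|^2/\kappa\}$, it forms
\begin{equation}\label{eq:update}
\Psi'(z)=\Psi(z)+\ip{\ell_t}{x-x_t}+\chi_t+\frac w2\Big[v_t+\rho+\frac{e^{\sqrt n\rho+n\|S^\top a_t\|^2/2}-1}{\sqrt n}\Big].
\end{equation}
This preserves the form \eqref{eq:form}, with a new vector $\alpha_j=\sqrt n\,a_t$. The next lemma shows that $\Pmin$ is a lower bound on the unused part of the regret budget.

\begin{lemma}[Regret certificate]\label{lem:regret}
If the algorithm has completed round $t$, then $\Pmin\le6T$, and for all $u\in\X$,
\[
\Reg_t(u)+\Pmin\le6\sqrt{\E_t(f)}+2\hat L^f+2/T .
\]
\end{lemma}
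\begin{proof}
We follow the value $\Psi(u,0)\ge\Pmin$. Line~\ref{l:double} does not increase it. The bracket in \eqref{eq:update} is nonpositive at $(u,0)$, by \eqref{eq:cut}. Hence
\[
\Psi(u,0)\le\frac{\kappa_1}2+\frac{t+1}{T^2}+\frac12\sqrt{\E_t(f)}+\sum_{s\le t}\big(\chi_s+\ip{\ell_s}{u-x_s}\big).
\]
The right side is at most $6T$, since $\chi_s\le2$ and $\E_t(f)\le4T$. In round $s$ we have $\kappa\ge\sqrt{\E_{s-1}(f)}$, so
\[
\chi_s\big(\sqrt{\E_s(f)}+\sqrt{\E_{s-1}(f)}\big)\le\chi_s(2\kappa+\|e_s^f\|)\le5\|e_s^f\|^2 .
\]
Thus $\chi_s\le5(\sqrt{\E_s(f)}-\sqrt{\E_{s-1}(f)})$. Sum this bound and use $\ip{\ell_s}{u-x_s}\le f_s(u)-f_s(x_s)$.
\end{proof}

\begin{theorem}[Spectral regret and violation guarantees]\label{thm:main}
Under Assumptions~\ref{as:1}--\ref{as:4}, Algorithm~\ref{alg} satisfies, for all $t\le T$ and $u\in\X$,
\begin{align*}
\Reg_t(u)&\le6D\sqrt{\E_t(f)}+3D^2\hat L^f+2G_fD/T,\\
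\CCV_T&\le C\Big(D\sqrt{\Sp_T\log T}+(G_gD+D^2\hat L^g)\log T\Big),
\end{align*}
where $C$ is an absolute constant.
\end{theorem}

The full proof is in Appendix~\ref{app:main}. In outline, let
\begin{equation}\label{eq:omega}
\omega_t=e_t^\top(I+M)^{-1}e_t\in[0,4],
\end{equation}
where $M$ is the sketch at the start of round $t$. This number measures how much of the error is new. We show that $\Pmin$ stays positive, which bounds the regret by Lemma~\ref{lem:regret}. We also show that lines~\ref{l:update}--\ref{l:sketch} raise $\log U$ by at least $v_t/(512\sqrt n)-\omega_t/n$. Within a stage, $\sum_t\omega_t=O(n\log T)$ and $\log U$ stays in an interval of length $O(\log T)$. A stage therefore has violation $O(\sqrt n\log T)$. Finally, a stage can end only if $n<\Sp_T/\log T$.

Since $\Sp_T\le\E_T(g^+)$, the leading term is always smaller than that of \citet{lj}, by a factor of order at least $\sqrt{\log T}$. Their explicit bounds have additive terms of the same kind. The main gain, however, comes from the truncation. Suppose that the errors lie in an unknown $k$-dimensional subspace, except for $N$ arbitrary rounds and for noise of total squared norm $\eta$. Then \eqref{eq:S} gives
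\[
\CCV_T=O\big(\sqrt{k+1}\,\log T+\sqrt{(N+\eta)\log T}\big).
\]

\begin{remark}[A separating example]\label{rem:example}
Let $\X_0=[-T^{-1/2},T^{-1/2}]^T$, let $\mathbf b_t$ be the standard basis, and let $g_t(x)=T^{-1/2}-\xi_t\ip{\mathbf b_t}x$ with independent random signs $\xi_t$. Fix any losses in advance. Since $g_t\ge0$ on $\X_0$, we may take $a_t=-\xi_t\mathbf b_t$. Let the prediction be $a_t\pm y$, with arbitrary signs and an unknown unit vector $y$. Whatever the learner plays, $\E_T(g^+)=d=T$ and the constraint gradients are orthonormal. Every learner that ignores the constraint predictions has expected violation $\sqrt T$, and the bound of \citet{lj} is $O(\sqrt T\log T)$. Here $\Sp_T\le4\log T$, so Theorem~\ref{thm:main} gives $O(\log T)$.
\end{remark}

\begin{remark}[Nonsmooth predictions]
Assumption~\ref{as:4} can be dropped if one is willing to compute a fixed point. Let the predictions be set-valued maps with closed graphs and nonempty convex values, bounded as in Assumption~\ref{as:2}. Subdifferentials of Lipschitz convex functions on $\RR^d$ are an example. Run the algorithm with $\hat L^f=\hat L^g=0$. By strong convexity, $x_t$ is a continuous function of $(\hat\ell,m)$. Kakutani's theorem gives a pair $(\hat\ell,m)$ that belongs to the predictions at the resulting $x_t$. Using this pair as constant predictions yields Theorem~\ref{thm:main} without the $\hat L$ terms, for the errors $\ell_t-\hat\ell$ and $a_t-m$.
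\end{remark}

\section{Lower Bound}\label{sec:lower}

Both the truncation level and the factor $\sqrt{\log T}$ in Theorem~\ref{thm:main} are necessary. We take $G_f=G_g=1$. Call an adversary \emph{simple} if it uses affine $1$-Lipschitz losses and constraints with $\X\ne\emptyset$, exact loss predictions, and zero constraint predictions.

\begin{theorem}[Lower bound for each spectrum]\label{thm:lower}
Let $T\ge5^8$ and $\lambda_1\ge\dots\ge\lambda_k>0$ with $k\le T^{3/4}$. Put $\Sp=\sum_i\min\{\lambda_i,\log T\}$ and $J=\lfloor\frac14\log_5T\rfloor-1$. There is a polytope $\X_0\subset\RR^{k+J}$ of diameter at most $3$ with the following property. Suppose that a possibly randomized learner has $\EE\max_{u\in\X}\Reg_T(u)\le T^{3/4}$ against every simple adversary. Then some simple adversary ensures, on every run,
\[
\Sigma_T\preceq\operatorname{diag}(\lambda_1,\dots,\lambda_k)\oplus\min\{1,\lambda_1/\log T\}\,I_J\qquad\text{and}\qquad\Sp_T\le2\Sp,
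\]
and forces $\EE\,\CCV_T\ge\frac J8\sqrt{\Sp/\log T}=\Omega(\sqrt{\Sp\log T})$.
\end{theorem}

For $\Sp\ge\log T$, this matches Theorem~\ref{thm:main} up to an absolute constant. The proof is in Appendix~\ref{app:lower}. It repeats a weighted version of the hypercube construction for nested body chasing \citep[see][]{bklls} over $J$ phases. The learner is drawn into each phase by a stop-or-continue argument like that of \citet{sc}.

\section{Exp-Concave Losses}\label{sec:exp}

When the losses are curved, the filter also makes the regret depend on the spectrum of the errors. We work in normalized units and assume that, for a known $\beta\in(0,1]$,
\begin{equation}\label{eq:expconcave}
f_t(u)\ge f_t(x_t)+\ip{\ell_t}{u-x_t}+\tfrac\beta2\ip{\ell_t}{u-x_t}^2\qquad\text{for all }u\in\X_0 .
\end{equation}
Differentiable $\alpha$-exp-concave losses with gradients of norm at most one satisfy this with $\beta=\frac12\min\{\alpha,\frac14\}$ \citep[Lemma~3]{hak}. Set $\kappa_1=\beta+4\hat L^f+1/T$ and
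\[
P_t=\kappa_1I+\beta\sum_{s<t}\ell_s\ell_s^\top,\qquad R_t=P_t+\beta\Sigma^f_{t-1}.
\]

\begin{theorem}[Spectral regret]\label{thm:exp}
Suppose that Assumptions~\ref{as:1}--\ref{as:4} and \eqref{eq:expconcave} hold. Run Algorithm~\ref{alg} with this $\kappa_1$ and three changes:
\begin{enumerate}
\item[a.] $\hat\ell=P_tR_t^{-1}\nabla\hat f_t(\tilde x)$;
\item[b.] $\chi_t=\|\ell_t\|^2_{P_t^{-1}}-\|\ell_t\|^2_{R_t^{-1}}+2\|e_t^f\|^2_{R_t^{-1}}$;
\item[c.] the last term of line~\ref{l:update} is replaced by $\frac\beta2\big(\ip{\ell_t}{x-x_t}^2+\|S^\top\ell_t\|^2\big)$.
\end{enumerate}
Then the violation bound of Theorem~\ref{thm:main} holds, and for all $t\le T$ and $u\in\X$,
\[
\Reg_t(u)\le\frac{12}\beta\log\det(I+\Sigma_t^f)+4 .
\]
\end{theorem}

The proof is in Appendix~\ref{app:exp}. If both error sequences have rank at most $k$, the regret is $O(\beta^{-1}k\log T)$ and the violation is $O(\sqrt k\log T)$, for any $d$.

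\section{Conclusion}

In Euclidean COCO, the cost of imperfect constraint predictions is governed by the truncated trace $\Sp_T$, which can be exponentially smaller than the total squared error. The rate $\sqrt{\Sp_T\log T}$ is attainable together with optimistic regret, and it is optimal in the range of Theorem~\ref{thm:lower}. We do not know whether it can be reached with a constant number of projections per round, or what the right analogue is for other norms and for dynamic regret.

\begin{thebibliography}{99}\small
\bibitem[Abdullah et~al.(2026a)]{a1} M.~Abdullah, G.~Iosifidis, S.~E. Elayoubi, T.~Chahed. Constrained online convex optimization with memory and predictions. arXiv:2603.21375, 2026.
\bibitem[Abdullah et~al.(2026b)]{a2} M.~Abdullah, G.~Iosifidis, S.~E. Elayoubi, T.~Chahed. Dynamic optimistic constrained OCO with memory via delay equivalence. arXiv:2611.08302, 2026.
\bibitem[Balasundaram et~al.(2026)]{bmv} H.~Balasundaram, K.~K. Mahendran, R.~Vaze. Breaking the $O(\sqrt T)$ cumulative constraint violation barrier while achieving $O(\sqrt T)$ static regret in constrained online convex optimization. arXiv:2603.20671, 2026.
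\bibitem[Bubeck et~al.(2020)]{bklls} S.~Bubeck, B.~Klartag, Y.~T. Lee, Y.~Li, M.~Sellke. Chasing nested convex bodies nearly optimally. SODA, 2020.
\bibitem[Cai et~al.(2026)]{cai} Y.~Cai et al. Efficient online inverse optimization with $O(d)$ regret. arXiv:2609.13440, 2026.
\bibitem[Chen et~al.(2026)]{clw} Z.~Chen, Y.~Liang, X.~Wang. Chasing nested convex bodies optimally. arXiv:2612.21049, 2026.
\bibitem[Chiang et~al.(2012)]{chiang} C.-K. Chiang et al. Online optimization with gradual variations. COLT, 2012.
\bibitem[Ghashami et~al.(2016)]{glpw} M.~Ghashami, E.~Liberty, J.~M. Phillips, D.~P. Woodruff. Frequent Directions: simple and deterministic matrix sketching. \emph{SIAM J. Comput.}, 2016.
\bibitem[Gupta et~al.(2026)]{gupta} A.~Gupta et al. Optimal and efficient online inverse optimization. arXiv:2610.08735, 2026.
\bibitem[Hazan et~al.(2007)]{hak} E.~Hazan, A.~Agarwal, S.~Kale. Logarithmic regret algorithms for online convex optimization. \emph{Machine Learning}, 2007.
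\bibitem[J\'ez\'equel et~al.(2022)]{jog} R.~J\'ez\'equel, D.~Ostrovskii, P.~Gaillard. Efficient and near-optimal online portfolio selection. arXiv:2209.13932, 2022.
\bibitem[Karmarkar(1984)]{karmarkar} N.~Karmarkar. A new polynomial-time algorithm for linear programming. \emph{Combinatorica}, 1984.
\bibitem[Lekeufack and Jordan(2024)]{lj} J.~Lekeufack, M.~I. Jordan. An optimistic algorithm for online convex optimization with adversarial constraints. arXiv:2412.08060, 2024.
\bibitem[Liberty(2013)]{liberty} E.~Liberty. Simple and deterministic matrix sketching. KDD, 2013.
\bibitem[Luo et~al.(2016)]{luo} H.~Luo, A.~Agarwal, N.~Cesa-Bianchi, J.~Langford. Efficient second order online learning by sketching. NeurIPS, 2016.
\bibitem[Orabona and P\'al(2018)]{op} F.~Orabona, D.~P\'al. Scale-free online learning. \emph{Theoret. Comput. Sci.}, 2018.
\bibitem[Rakhlin and Sridharan(2013)]{rs} A.~Rakhlin, K.~Sridharan. Optimization, learning, and games with predictable sequences. NeurIPS, 2013.
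\bibitem[Sakaue(2026)]{sakaue} S.~Sakaue. Tight regret bound for online inverse linear optimization via multiscale matrix weights. arXiv:2609.26978, 2026.
\bibitem[Sarkar and Chakrabartty(2026)]{sc} D.~Sarkar, A.~Chakrabartty. Nested convex-body chasing for online optimization with evolving feasible sets. arXiv:2608.29074, 2026.
\bibitem[Sarkar and Sinha(2026)]{ss} D.~Sarkar, A.~Sinha. Improved guarantees for constrained online convex optimization via self-contraction. Preprint, 2026.
\bibitem[Sinha and Vaze(2024)]{sv24} A.~Sinha, R.~Vaze. Optimal algorithms for online convex optimization with adversarial constraints. NeurIPS, 2024.
\bibitem[Sinha and Vaze(2025)]{sv25} A.~Sinha, R.~Vaze. Beyond $\tilde O(\sqrt T)$ constraint violation for online convex optimization with adversarial constraints. Preprint, 2025.
\bibitem[Vaidya(1996)]{vaidya} P.~M. Vaidya. A new algorithm for minimizing convex functions over convex sets. \emph{Math. Programming}, 1996.
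\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We prove four lemmas and then combine them.

\begin{lemma}[Filter]\label{lem:filter}
If $R\succeq P\succ0$, then for all vectors $a$ and $m$,
\[
\|a-PR^{-1}m\|^2_{P^{-1}}\le\|a\|^2_{P^{-1}}-\|a\|^2_{R^{-1}}+\|a-m\|^2_{R^{-1}} .
\]
\end{lemma}
\begin{proof}
The left side equals $\|a\|^2_{P^{-1}}-2a^\top R^{-1}m+m^\top R^{-1}PR^{-1}m$, and $R^{-1}PR^{-1}\preceq R^{-1}$.
\end{proof}

\begin{lemma}[The optimal ellipsoid]\label{lem:structure}
Let $\Psi$ have the form \eqref{eq:form} with $\Pmin>0$, and put $\tau=\mu/(2n)$.
\begin{enumerate}
\item[a.] $\mu\le\frac43\Pmin$ and $\|\tilde S\|_{\rm op}^2\le\tau/\kappa$.
\item[b.] $\|\tilde S^\top a\|^2=\tau\,a^\top\big(H^{-1}-(H+\kappa M)^{-1}\big)a$ for all $a\in\RR^d$.
\item[c.] Let $0\preceq M'\preceq M+ee^\top$ have rank at most $n$. Replacing $M$ by $M'$ lowers $\log U$ by at most $e^\top(I+M)^{-1}e/(4n)$.
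\end{enumerate}
\end{lemma}
\begin{proof}
Both $\Psi$ and $\vol$ are invariant under $S\mapsto SO$ for orthogonal $O$. By the polar decomposition of $AS$, the point $\tilde z$ minimizes $\Psi/\vol$ over all $z$ with $\vol(z)>0$, symmetric or not. Let $\bar H=H\oplus\kappa I_n\succeq\kappa I$ and $Y=A\tilde S$. From \eqref{eq:form}, $\nabla_S\Psi(\tilde z)=\bar H\tilde S$. Stationarity of $\log\Psi-\log\vol$ in $S$ gives $\bar H\tilde S=\tau A^\top Y^{-1}$. Multiplying on the left by $\tilde S^\top$ and by $A\bar H^{-1}$ yields
\begin{equation}\label{eq:stat}
\tilde S^\top\bar H\tilde S=\tau I_n,\qquad Y^2=\tau A\bar H^{-1}A^\top=\tau\big(WH^{-1}W^\top+\kappa^{-1}I_n\big).
\end{equation}
The first identity bounds $\|\tilde S\|_{\rm op}$. Since $\tilde S^\top a=\tau Y^{-1}WH^{-1}a$, the second identity and Woodbury's formula give (b).

The function $\Psi$ is jointly convex in $(x,SS^\top)$, and its gradient in $SS^\top$ at $\tilde z$ is $\bar H/2$. Optimality in $x$ gives $\ip{\nabla_x\Psi(\tilde z)}{x-\tilde x}\ge0$ on $\X_0$. For any $z$, put $y=\tr(S^\top\bar HS)/(n\tau)$. Then
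\begin{equation}\label{eq:tangent}
\Psi(z)\ge\mu+\tfrac12n\tau(y-1)=\mu\,\frac{3+y}4\ge\mu\,y^{1/4}.
\end{equation}
Taking $S=0$ in the first inequality completes (a).

For (c), let $A'$ and $\vol'$ correspond to $M'$. We have $\det(A\bar H^{-1}A^\top)=\kappa^{-n}\det(H+\kappa M)/\det H$, and likewise for $A'$. Hence
\[
\varrho:=\frac{\det(A'\bar H^{-1}A'^\top)}{\det(A\bar H^{-1}A^\top)}\le1+\kappa\,e^\top(H+\kappa M)^{-1}e\le1+e^\top(I+M)^{-1}e .
\]
The Cauchy--Binet formula and Cauchy--Schwarz give the first inequality below. AM--GM and \eqref{eq:stat} give the second:
\[
\det(A'S)^2\le\det(A'\bar H^{-1}A'^\top)\det(S^\top\bar HS)\le\varrho\,y^n\det(Y)^2 .
\]
Thus $\vol'(z)\le\varrho^{1/(4n)}y^{1/4}\vol(\tilde z)$. By \eqref{eq:tangent}, $\Psi(z)/\vol'(z)\ge U\varrho^{-1/(4n)}$.
\end{proof}

\begin{lemma}[One round]\label{lem:step}
Suppose that $0<\Pmin\le\kappa$ after line~\ref{l:double} of round $t$. Then for all $z\in\Z$,
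\[
\Psi'(z)\ge U\exp\Big(\frac{v_t}{512\sqrt n}-\frac{\omega_t}{256n}\Big)\vol(z).
\]
\end{lemma}
\begin{proof}
Let $c=1/128$, so that $w=c\mu/\sqrt n$. Let $\nu=U\vol$ and $\Omega=\Psi-\nu$. Then $\Omega\ge0$ on $\Z$, $\Omega(\tilde z)=0$ and $\nu(\tilde z)=\mu$. Fix $z=(x,S)\in\Z$ and put
\[
r_1=\|z_t-\tilde z\|,\quad r_2=\|z-z_t\|,\quad r=r_1+r_2,\quad s=\|S^\top a_t\|,\quad\Gamma=B^\Psi(z;z_t)+B^\Psi(z_t;\tilde z).
\]
Strong convexity and Lemma~\ref{lem:structure}a give
\begin{equation}\label{eq:basic}
\Gamma\ge\tfrac\kappa2(r_1^2+r_2^2),\qquad\mu\le\tfrac43\kappa,\qquad\mu r^2\le\tfrac{16}3\Gamma,\qquad\sqrt n\,\|\tilde S\|_{\rm op}\le1 .
\end{equation}

\emph{Step 1: optimality.} The first-order conditions at $z_t$ and $\tilde z$ give
\[
\Omega(z)+\ip{\hat\ell+wh}{x-x_t}\ge\Omega(z_t)+B^\Omega(z;z_t)\ge B^\Omega(z_t;\tilde z)+B^\Omega(z;z_t).
\]
Since $\nu^2$ is concave, all $z',z''\in\Z$ satisfy
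\[
B^{-\nu}(z'';z')\ge\frac{(\nu(z'')-\nu(z'))^2}{2\nu(z')}\ge\frac12\Big(\sqrt{\nu(z'')}-\sqrt{\nu(z')}\Big)^2 .
\]
So the two divergences of $\Omega$ sum to at least $\Gamma+\frac14(\sqrt{\nu(z)}-\sqrt\mu)^2$. Applying $e^y-1\ge y$ in \eqref{eq:update}, we obtain
\begin{equation}\label{eq:master}
\begin{split}
\Psi'(z)-\nu(z)\ge{}&\tfrac14\big(\sqrt{\nu(z)}-\sqrt\mu\big)^2+\tfrac w2v_t+\Gamma+\chi_t+\tfrac{c\mu}4s^2\\
&+\ip{\ell_t-\hat\ell}{x-x_t}+w\ip{a_t-h}{x-x_t}.
\end{split}
\end{equation}

\emph{Step 2: the loss term.} We claim that
\begin{equation}\label{eq:loss}
|\ip{\ell_t-\hat\ell}{x-x_t}|\le\chi_t+\Gamma/2 .
\end{equation}
The left side is at most $\|e_t^f\|\,\|x-x_t\|+\hat L^fr_1r_2$. The first term is at most $\|e^f_t\|$, and also at most $2\|e_t^f\|^2/\kappa+\kappa r_2^2/8$. It is therefore at most $\chi_t+\Gamma/4$. The second term is at most $\Gamma/4$ because $\kappa\ge4\hat L^f$.

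\emph{Step 3: the constraint term.} We claim that
\begin{equation}\label{eq:cons}
w|\ip{a_t-h}{x-x_t}|\le\frac\Gamma2+\frac{c\mu}4s^2+\frac{\mu\,\omega_t}{512n}.
\end{equation}
If $r>1/(4\sqrt n)$, the left side is at most $2wr\le8c\mu r^2\le\Gamma/3$ by \eqref{eq:basic}.

Now let $r\le1/(4\sqrt n)$, and let $z'=(x',S')$ lie on the segment from $z_t$ to $z$, so that $\|z'-\tilde z\|\le r$. Consider one exponent $\phi(z)=\ip\alpha x+\frac12\|S^\top\alpha\|^2$ of \eqref{eq:form}. It is convex, and $\|\nabla\phi(\tilde z)\|\le\sqrt{2n}$ by \eqref{eq:basic}. Hence $\phi(z')\ge\phi(\tilde z)-\sqrt2/4$. Also $\|S'^\top\alpha\|\le5/4$. By Cauchy--Schwarz, the second derivative of $e^\phi$ at $z'$ in a direction $(\xi,\Xi)$ satisfies
\[
e^{\phi(z')}\Big[\big(\ip\alpha\xi+\ip{S'^\top\alpha}{\Xi^\top\alpha}\big)^2+\|\Xi^\top\alpha\|^2\Big]
\ge\frac{e^{\phi(z')}\ip\alpha\xi^2}{1+\|S'^\top\alpha\|^2}\ge\frac14e^{\phi(\tilde z)}\ip\alpha\xi^2 .
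\]
Adding all the terms of \eqref{eq:form}, the second derivative of $\Psi$ along the segment is at least $\frac14\|x-x_t\|_H^2$. Thus $\Gamma\ge\frac18\|x-x_t\|_H^2$, and Young's inequality gives
\begin{equation}\label{eq:young}
w|\ip{a_t-h}{x-x_t}|\le\Gamma/4+8w^2\|a_t-h\|^2_{H^{-1}} .
\end{equation}
The vector $a_t$ lies in the unit ball, so the projection in \eqref{eq:h} does not increase the $H^{-1}$-distance to it. Lemmas~\ref{lem:filter} and~\ref{lem:structure}b then give
\[
\|a_t-h\|^2_{H^{-1}}\le\frac{\|\tilde S^\top a_t\|^2}\tau+\|a_t-m\|^2_{(H+\kappa M)^{-1}}
\le\frac{2(s^2+r^2)}\tau+\frac{2(\omega_t+nr^2)}\kappa .
\]
The second inequality uses $\|\tilde S^\top a_t\|\le s+r$, $H\succeq\kappa I$ and $\|a_t-m-e_t\|\le\hat L^gr_1\le\sqrt n\,r$. Since $w^2/\tau=2c^2\mu$ and $w^2/\kappa\le\frac43c^2\mu/n$,
\[
8w^2\|a_t-h\|^2_{H^{-1}}\le32c^2\mu s^2+54c^2\mu r^2+22c^2\frac{\mu\,\omega_t}n\le\frac{c\mu}4s^2+\frac\Gamma4+\frac{\mu\,\omega_t}{512n}.
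\]
Together with \eqref{eq:young}, this proves \eqref{eq:cons}.

\emph{Step 4: conclusion.} Let $\gamma=v_t/(256\sqrt n)-\omega_t/(512n)$, so that $|\gamma|\le1/128$. Substituting \eqref{eq:loss} and \eqref{eq:cons} into \eqref{eq:master} gives
\[
\Psi'(z)-\nu(z)\ge\tfrac14\big(\sqrt{\nu(z)}-\sqrt\mu\big)^2+\gamma\mu\ge\frac\gamma{1+4\gamma}\,\nu(z),
\]
where the last step minimizes a convex quadratic in $\sqrt\mu$. Hence $\Psi'\ge\frac{1+5\gamma}{1+4\gamma}\nu$. The function $\log\frac{1+5\gamma}{1+4\gamma}$ vanishes at $0$, and its derivative lies in $[\frac12,2]$ for $|\gamma|\le1/128$. The lemma follows from the mean value theorem.
\end{proof}

\begin{lemma}[Sketch]\label{lem:sketch}
In a stage with parameter $n$, we have $\operatorname{rank}M\le n$, $M\preceq\Sigma_T$ and $\sum_t\omega_t=O(n\log T)$. If the stage is ended by line~\ref{l:stage}, then $n+1\le\Sp_T/\log T$.
\end{lemma}
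\begin{proof}
By induction, $M+e_te_t^\top$ has rank at most $n+1$. If $\sigma_t>0$, line~\ref{l:sketch} subtracts $\sigma_t\Pi_t$ from it, where $\Pi_t$ is the projector of rank $n+1$ onto its range. If $\sigma_t=0$, it subtracts nothing. In both cases the new sketch $M'$ has rank at most $n$ and $M'\preceq M+e_te_t^\top$. This proves the first two claims.

By Weyl's inequality $\sigma_t\le\|e_t\|^2\le4$, so $\Delta\le\log T+4$ throughout the stage. Since $\omega_t\le4$,
\[
\tfrac13\omega_t\le\log(1+\omega_t)=\log\frac{\det(I+M+e_te_t^\top)}{\det(I+M)}\le\log\frac{\det(I+M')}{\det(I+M)}+(n+1)\sigma_t .
\]
Summing over the stage gives $\frac13\sum_t\omega_t\le n\log(1+4T)+(n+1)(\log T+4)$.

Let $K=\sum_t\sigma_t\Pi_t$, summed over the stage. Then $0\preceq K\preceq\Sigma_T$, $\|K\|_{\rm op}\le\Delta$ and $\tr K=(n+1)\Delta$. If $\Delta>\log T$, it follows that
\[
n+1=\sum_i\frac{\lambda_i(K)}\Delta\le\sum_i\min\Big\{\frac{\lambda_i(\Sigma_T)}{\log T},1\Big\}=\frac{\Sp_T}{\log T}.\qedhere
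\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Regret.} We show by induction that $\Pmin\ge T^{-2}$ at all times. This holds initially, and $\kappa\ge1/T$ always. During a pass of line~\ref{l:double} we have $\Psi>\kappa$ everywhere, and the pass lowers $\Psi$ by at most $\kappa/2$. It therefore at most halves $U$, and leaves $\Pmin\ge1/(2T)\ge T^{-2}$. The loop stops because $\kappa$ doubles while $\Pmin$ does not increase.

Lemma~\ref{lem:step} now applies and gives $\Psi'\ge0$ on $\Z$. Each point $(x,0)$ lies in the closure of $\Z$, so $\Psi'(x,0)\ge0$. Line~\ref{l:update} then restores $\Pmin\ge T^{-2}$. Hence the algorithm is well defined, and Lemma~\ref{lem:regret} bounds the regret.

\emph{Range of the potential.} A pass of line~\ref{l:double} occurs only when $\kappa<\Pmin\le6T$. So there are $O(\log T)$ passes in total, and $\kappa\le12T+\sqrt{\E_T(f)}\le14T$. Take $S=\binom0{I_n}/\sqrt n$. It has $\|S\|_F=1$ and $\vol=n^{-1/4}$, and $S^\top a=0$ for all $a\in\RR^d$. Therefore
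\[
U\le n^{1/4}(\Pmin+\kappa/2)\le13\,Tn^{1/4}.
\]
In the other direction, $\|A\|_{\rm op}^2\le1+4T$, so AM--GM gives $\vol(z)^2\le\sqrt{(1+4T)/n}\,\|S\|_F$. By \eqref{eq:coercive}, $\Psi(z)\ge T^{-2}(1+\|S\|_F^2)\ge T^{-2}\|S\|_F^{1/2}$. Therefore
\[
U\ge n^{1/4}\,T^{-2}(1+4T)^{-1/4}.
\]
For fixed $n$, $\log U$ thus stays in an interval of length $O(\log T)$.

\emph{Violation.} The terms added to $\Psi'$ in line~\ref{l:update} are nonnegative. By Lemmas~\ref{lem:step} and~\ref{lem:structure}c, lines~\ref{l:update}--\ref{l:sketch} raise $\log U$ by at least $v_t/(512\sqrt n)-\omega_t/n$. Each pass of line~\ref{l:double} lowers it by at most $\log2$. Summing over one stage and using Lemma~\ref{lem:sketch},
\[
\frac1{512\sqrt n}\sum_tv_t\le O(\log T)+\frac1n\sum_t\omega_t=O(\log T).
\]
The parameter $n$ doubles between stages. By Lemma~\ref{lem:sketch}, it never exceeds $\max\{2+(\hat L^g)^2,\,2\Sp_T/\log T\}$. Summing the geometric series gives
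\[
\CCV_T=O\big(\sqrt{\Sp_T\log T}+(1+\hat L^g)\log T\big).
\]
Undoing the normalization gives both bounds. The enlargement of $G_f$ adds at most $2D^2\hat L^f/T\le D^2\hat L^f$ to the regret.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\begin{proof}
Let $\theta_i=\min\{1,\lambda_i/\log T\}$, $\Theta=\sum_i\theta_i=\Sp/\log T$ and $s_i=\sqrt{\theta_i/\Theta}$. Define
\[
\X_0=\Big\{(y,q)\in\RR^k\times\RR^J:\ |y_i|\le s_i,\ q\ge0,\ \textstyle\sum_jq_j=1\Big\}.
\]
Since $\sum_is_i^2=1$, its diameter is at most $\sqrt6$.

\emph{The adversary.} It runs phases $j=1,\dots,J$. In phase $j$ the loss is $1-q_j$, which is known before the round. If the learner plays $q_j<3/4$, the constraint is identically zero. The $i$-th time in the phase that the learner plays $q_j\ge3/4$, the constraint is
\[
g_{j,i}(y,q)=\tfrac13\sqrt{\theta_i}\,\big(s_i+\xi_{j,i}\,y_i-2s_i(1-q_j)\big),
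\]
where $\xi_{j,i}\in\{\pm1\}$ makes $\xi_{j,i}\,y_i\ge0$ at the played point. The phase ends after $g_{j,k}$. After phase $J$, all functions are zero. The gradients have norm at most one. The violation of $g_{j,i}$ is at least $s_i\sqrt{\theta_i}/6$, so a completed phase contributes at least $\sqrt\Theta/6$.

\emph{Feasibility.} Let $u_j$ be the point with $q_j=1$ and $y_i=-\xi_{j,i}s_i$, where $y_i=0$ if $g_{j,i}$ is never used. It satisfies the constraints of phase $j$ with equality. It satisfies those of any other phase $j'$, because $q_{j'}=0$ and $|y_i|\le s_i$. So $u_j\in\X$.

\emph{The spectrum.} The errors equal the gradients of the constraints that are used. Since $(a+b)(a+b)^\top\preceq2aa^\top+2bb^\top$ and $J\le\log T$,
\[
\Sigma_T\preceq\tfrac29J\operatorname{diag}(\theta)\oplus\tfrac89\Big(\sum_i\theta_is_i^2\Big)I_J\preceq\operatorname{diag}(\lambda)\oplus\theta_1I_J .
\]
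Hence $\Sp_T\le\Sp+J\theta_1\le2\Sp$.

\emph{The phases finish.} Let $t_j\le T$ be the number of rounds spent in phases $1,\dots,j$, with $t_0=0$. Consider the simple adversary that switches to zero functions after phase $j$. It induces the same law of $(t_{j-1},t_j)$. Against it, the learner loses at least $(t_j-t_{j-1}-k)/4$, while $u_j$ loses $t_{j-1}$. The regret hypothesis and $k\le T^{3/4}$ give $\EE t_j\le5\,\EE t_{j-1}+5T^{3/4}$. Therefore $\EE t_J\le\frac145^{J+1}T^{3/4}\le T/4$.

By Markov's inequality, $t_J<T$ with probability at least $3/4$, and in that event all phases are completed. So $\EE\,\CCV_T\ge J\sqrt\Theta/8$.
\end{proof}

\section{Proof of Theorem~\ref{thm:exp}}\label{app:exp}

\begin{proof}
The function $\Psi$ still has the form \eqref{eq:form}, now with $q_s=\sqrt\beta\,\ell_s$. The proof of Lemma~\ref{lem:step} uses the definitions of $\hat\ell$ and $\chi_t$ only through \eqref{eq:loss}, which we check again. The quadratic terms of $\Psi$ give $\Gamma\ge\frac12\|x-x_t\|_{P_t}^2+\frac{\kappa_1}2r_1^2$. By Lemma~\ref{lem:filter} and $\kappa_1\ge4\hat L^f$,
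\[
\|\ell_t-\hat\ell\|^2_{P_t^{-1}}\le\chi_t+\frac{2(\hat L^f)^2r_1^2}{\kappa_1}\le\chi_t+\frac{\kappa_1}8r_1^2 .
\]
Hence $|\ip{\ell_t-\hat\ell}{x-x_t}|\le\|\ell_t-\hat\ell\|^2_{P_t^{-1}}+\frac14\|x-x_t\|^2_{P_t}\le\chi_t+\Gamma/2$, which is \eqref{eq:loss}.

We have $0\le\chi_t\le9/\kappa_1\le9T$, so $\Pmin$ and $\kappa$ are $O(T^2)$. The proof of Theorem~\ref{thm:main} needs only polynomial upper bounds on these two quantities. It therefore gives $\Pmin>0$ and the same violation bound. Evaluating $\Psi$ at $(u,0)$ as in Lemma~\ref{lem:regret} and using \eqref{eq:expconcave},
\[
\Reg_t(u)\le\frac{\kappa_1}2+\frac{t+1}{T^2}+\sum_{s\le t}\chi_s\le4+\sum_{s\le t}\chi_s .
\]

It remains to bound the sum. Write $\chi_s=\delta_s+2\epsilon_s$, where $\delta_s=\|\ell_s\|^2_{P_s^{-1}}-\|\ell_s\|^2_{R_s^{-1}}\ge0$ and $\epsilon_s=\|e_s^f\|^2_{R_s^{-1}}$. Let $\Lambda_s=\log\det R_s-\log\det P_s\ge0$, so that $\Lambda_1=0$. The matrix determinant lemma and $\beta\|\ell_s\|^2_{P_s^{-1}}\le1$ give
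\[
\Lambda_{s+1}-\Lambda_s\le\log\frac{1+\beta\|\ell_s\|^2_{R_s^{-1}}}{1+\beta\|\ell_s\|^2_{P_s^{-1}}}+\beta\epsilon_s\le-\frac\beta2\delta_s+\beta\epsilon_s .
\]
So $\sum_{s\le t}\delta_s\le2\sum_{s\le t}\epsilon_s$, and hence $\sum_{s\le t}\chi_s\le4\sum_{s\le t}\epsilon_s$. Finally, $R_s\succeq\beta(I+\Sigma^f_{s-1})$, and $y\le3\log(1+y)$ on $[0,4]$. Thus
\[
\beta\epsilon_s\le\|e_s^f\|^2_{(I+\Sigma^f_{s-1})^{-1}}\le3\log\frac{\det(I+\Sigma_s^f)}{\det(I+\Sigma^f_{s-1})}.
\]
Summing over $s\le t$ gives $\sum_{s\le t}\chi_s\le\frac{12}\beta\log\det(I+\Sigma_t^f)$.
\end{proof}

\end{document}
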